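\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{The Exact Size of Stochastic Flow Networks for Almost All Rational Distributions on a Fixed Number of Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic flow network routes a token through fair two-way splitters, possibly with feedback, until it leaves by one of $m$ outputs. Zhou, Chen and Bruck proved that for $m=2$ a distribution with least common denominator $b$ needs exactly $\lceil\log_2 b\rceil$ splitters. For a larger fixed $m$, their upper bound is about $m-1$ times this number.

We determine the exact minimum for almost all distributions on any fixed number of outputs. Write the distribution as $\{\frac{a_1}{b},\dots,\frac{a_m}{b}\}$ in lowest terms. The minimum is $\lceil\log_2 b\rceil$ if at most two numerators are odd, and $\lceil\log_2 b\rceil+1$ otherwise. This value is a lower bound for every distribution. It is attained whenever no probability is very small, $b$ is not equal to or just below a power of two, and the numerators satisfy no linear relation with small integer coefficients. For fixed $m$, the exceptions among distributions with $b\le 2^n$ form a fraction exponentially small in $n$. The formula also has a sharp threshold: as $n\to\infty$, it holds for almost all these distributions if $m\le\log_2 n-8\log_2\log_2 n$, and for almost none if $m\ge\log_2 n+5$.
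\end{abstract}

\section{Introduction}

Turning one source of randomness into another is an old problem. Von Neumann \cite{vN} obtained fair bits from a biased coin by repeating inconclusive trials. Knuth and Yao \cite{KY} showed how to sample any discrete distribution with the least expected number of fair bits. Their trees can be very large, and recent samplers \cite{FLDR,ALDR} spend slightly more bits in order to use only $O(m\log b)$ nodes for $m$ outcomes with common denominator $b$.

When the sampler is to be built as a physical system, its size is the main cost. Gill \cite{Gill} studied this question for sequential machines, and Wilhelm and Bruck \cite{WB} for switching circuits. Zhou, Chen and Bruck \cite{ZCB} introduced stochastic flow networks, in which a token moves through fair two-way splitters until it reaches an output. Their main theorem says that $n$ splitters realize exactly the probabilities $\frac ab$ with $b\le 2^n$. So a two-output distribution in lowest terms has optimal size $n=\lceil\log_2 b\rceil$. For $m$ outputs they gave the upper bounds $(m-1)n$ and $m(n-\lfloor\log_2 m\rfloor+1)$.

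A closely related problem arises in conic optimization, where one seeks small mediated sets, that is, point sets in which each point is the midpoint of two other points or simplex vertices. In that setting Wang \cite{Wang} proved the lower bound $\max\{n,m-1\}$, and found the exact value for $m=2$ and for $m=3$ with $b=2^n$. Blanco and Mart\'inez-Ant\'on \cite{BM} solve individual instances by integer programming.

This paper extends the exact formula of \cite{ZCB} to more outputs. For a distribution $\{\frac{a_1}{b},\dots,\frac{a_m}{b}\}$ in lowest terms, let $s(a)$ be the optimal size. Let $\chi(a)=1$ if at least three of the $a_i$ are odd, and $\chi(a)=0$ otherwise. The formula we study is
\begin{equation}\label{eq_formula}
s(a)=\lceil\log_2 b\rceil+\chi(a).
\end{equation}
For $m=2$ it is the theorem of \cite{ZCB}, which we use as a tool. Our results are the following.
\begin{enumerate}
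\item \emph{A parity lower bound:} The right side of (\ref{eq_formula}) is a lower bound for every distribution (Theorem~\ref{thm_lower}). It is not always attained (Theorem~\ref{thm_exceptions}).
\item \emph{An optimal-sized construction:} Formula (\ref{eq_formula}) holds if, with $n=\lceil\log_2 b\rceil$, the numbers $a_1,\dots,a_m$ and $2^n-b$ are at least $\epsilon2^n$, and the $a_i$ satisfy no integer relation with coefficients below a bound depending on $m$ and $\epsilon$. The expected latency of the network is then bounded in terms of $m$ and $\epsilon$ (Theorem~\ref{thm_main}).
\item \emph{Almost all distributions:} For fixed $m$, formula (\ref{eq_formula}) holds for all but an exponentially small fraction of the distributions with $b\le2^n$ (Theorem~\ref{thm_almost}). Thus the outputs beyond the second typically cost at most one splitter in total.
\item \emph{A sharp threshold:} The formula passes from almost always true to almost always false at $m=(1+o(1))\log_2 n$ (Theorem~\ref{thm_almost}).
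\end{enumerate}

Section~\ref{sec_prelim} collects notation and the known results that we need. Section~\ref{sec_lower} proves the lower bounds. Section~\ref{sec_blocks} develops the components of the construction, and Section~\ref{sec_main} assembles them. Section~\ref{sec_almost} counts the exceptions, and Section~\ref{sec_conclusion} compares the bounds. One technical lemma is proved in the appendix.

\section{Preliminaries}\label{sec_prelim}

Logarithms are to base $2$, and constants implied by $O(\cdot)$ are absolute. We write $\sigma(x)$ for the sum of the coordinates of a vector $x$, and $\e_i$ for a unit vector. Congruences between vectors are coordinatewise.

\subsection{Networks and Feedback}

A network is a finite directed graph with a starting node. Its nodes are \emph{splitters}, with two outgoing edges taken with probability $\frac12$ each, and \emph{outputs}, with no outgoing edges. Loops and parallel edges are allowed, and every splitter has a path to an output. The \emph{size} is the number of splitters. The \emph{expected latency} is the expected number of steps from the start to an output.

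For a nonzero vector $x$ of nonnegative integers, $s(x)$ is the least size of a network with output distribution $x/\sigma(x)$. A \emph{target} is a vector $a$ of $m\ge2$ positive integers with greatest common divisor $1$, and we always put $b=\sigma(a)$.

We take two facts from \cite[Theorem 2]{ZCB} and its proof. The first is
\begin{equation}\label{eq_two}
s(x_1,x_2)\le n\quad\text{if } x_1+x_2\le2^n .
\end{equation}
The second is the use of feedback. Redirecting the last output to the start conditions the distribution on the other outputs, so
\begin{equation}\label{eq_feedback}
s(x)\le s(x,r)\quad\text{for every integer } r\ge0 .
\end{equation}

\subsection{Absorbing Markov Chains and Forests}

Consider a network with $S$ splitters and $m$ outputs. Let $p_\alpha$ be the output distribution of a token placed at node $\alpha$. If the edges of a splitter $\alpha$ lead to $\beta$ and $\beta'$, then $2p_\alpha=p_\beta+p_{\beta'}$. Form the $S\times(S+m)$ integer matrix $(A\mid -R)$ whose row for $\alpha$ is $2\e_\alpha-\e_\beta-\e_{\beta'}$, with the splitter columns first. The rows of $A^{-1}R$ are the vectors $p_\alpha$.

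By the directed matrix-tree theorem \cite{Tutte}, $\Delta=\det A$ is the number of ways to select one outgoing edge at every splitter without forming a cycle. In particular,
\begin{equation}\label{eq_det}
1\le\Delta\le2^S .
\end{equation}
This inequality underlies the lower bounds in \cite{ZCB,Wang}. See \cite{Skomra} for denominator bounds in general Markov chains.

\subsection{Primes and Lattices}

We use three classical results.

\emph{(P1)} For $X\ge4$, the interval $[X/2,X]$ contains at least $c_0X/\log X$ primes, where $c_0>0$ is absolute (Chebyshev).

\emph{(P2)} For all large $X$, the interval $[X-X^{2/3},X]$ contains a prime \cite{Ingham}. Packing disjoint intervals of this kind gives an absolute constant $C_0$ with the following property. If $0<\eta\le\frac12$, $J\ge1$ and $X\ge C_0(J/\eta)^3$, then $[(1-\eta)X,X]$ contains at least $J$ primes.

\emph{(L)} Let $\Lambda\subset\mathbb R^m$ be a lattice of full rank. Its dual consists of the vectors having integer inner product with every point of $\Lambda$. If every nonzero dual vector has Euclidean length at least $\rho$, then every point of $\mathbb R^m$ is within distance $m/\rho$ of $\Lambda$ \cite{Ban}.

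\section{Lower Bounds and Parity}\label{sec_lower}

A network of size $\lceil\log b\rceil$ has no freedom in its determinant. We show that this restricts the parities of the numerators, and then give two further restrictions.

\subsection{The parity bound}

\begin{Theorem}\label{thm_lower}
Every target $a$ satisfies
$$s(a)\ge\lceil\log b\rceil+\chi(a).$$
\end{Theorem}

\begin{proof}
Take a network of size $S$ realizing $a/b$. Its start is a splitter. Let $V$ consist of the start and the $m$ outputs. For $\alpha\in V$, let $\Delta_\alpha$ be the minor of $(A\mid -R)$ obtained by deleting the columns in $V\setminus\{\alpha\}$. For the start this minor is $\Delta$. For output $i$ it is $\pm\Delta a_i/b$, by Cramer's rule.

The minors are integers and $\gcd(a_1,\dots,a_m)=1$, so $b$ divides $\Delta$. By (\ref{eq_det}), $S\ge\lceil\log b\rceil$. Suppose that equality holds. Then $2^S<2b$, so $\Delta=b$, and the minors are $b,\pm a_1,\dots,\pm a_m$. At least one is odd. We show that exactly two are odd, which gives $\chi(a)=0$.

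Define an undirected graph on the $S+m$ nodes by joining the two successors of each splitter. It has $S$ edges, hence at least $m$ components. Modulo $2$, the rows of $(A\mid -R)$ are $\e_\beta+\e_{\beta'}$, so its kernel consists of the vectors that are constant on components. The minor $\Delta_\alpha$ is even exactly when a nonzero kernel vector vanishes on $V\setminus\{\alpha\}$. Hence $\Delta_\alpha$ is odd exactly when every component meets $V\setminus\{\alpha\}$.

Since some minor is odd, there are exactly $m$ components and each meets $V$. One component therefore contains two nodes of $V$, and the others contain one each. The minor $\Delta_\alpha$ is odd for those two nodes and for no others.
\end{proof}

For example, the uniform distribution on three outputs has denominator $3\le2^2$, but it needs at least three splitters.

\subsection{Two families of exceptions}

\begin{Theorem}\label{thm_exceptions}
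Let $a$ be a target with $s(a)=n=\lceil\log b\rceil$. Then no three of the $a_i$ are equal. If also $b=2^n-1$, then no two of the $a_i$ have a binary digit $1$ in the same position.
\end{Theorem}

\begin{proof}
As above, a network of size $n$ has $\Delta=b$.

a) The homomorphism $\Z^n\to(\mathbb Q/\Z)^m$ with $\e_\alpha\mapsto p_\alpha$ vanishes on the rows of $A$, so its image has at most $b$ elements. The image contains $a/b$, which has order $b$. Hence every $p_\alpha$ is a multiple of $a/b$ modulo $\Z^m$.

Suppose $a_1=a_2=a_3$. On a path from the start to output $1$, let $\alpha$ be the last node with $p_\alpha\ne\e_1$. Then $p_\alpha=(\e_1+p)/2$ for a probability vector $p$ with $p_1<1$. The first three coordinates of $p_\alpha$ agree modulo $1$. So $1+p_1-p_2$ and $1+p_1-p_3$ are even integers in $[0,2)$. This forces $p_2=p_3=1$, which is impossible.

b) If $\Delta=2^n-1$, exactly one selection of edges contains a cycle. A cycle of length $\ell$ lies in $2^{n-\ell}$ selections. So the network has exactly one cycle, and it visits every splitter. All other edges must lead to outputs. The token leaves by these edges with probabilities $2^j/b$, $0\le j<n$, and the claim follows.
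\end{proof}

Thus (\ref{eq_formula}) fails for every target of the form $(2x,2x,2x,y)$, and also for $(2,2,3)$. A general construction needs some hypothesis on linear relations among the $a_i$, and some hypothesis on the position of $b$.

\section{Building Blocks}\label{sec_blocks}

To meet Theorem~\ref{thm_lower} exactly, a component with $k$ splitters should contribute a factor very close to $2^k$ to the denominator. This section builds such components. Most splitters will lie on a chain whose side edges enter small shared subnetworks. The chain is the binary-expansion construction of \cite{KY,ZCB}, and sharing a table of small subnetworks is in the spirit of Lupanov's method for circuits \cite{Lup}. The new difficulty is that the table itself must not waste a splitter.

\subsection{Libraries}

Fix an integer $v\ge5$, put $\tau=2^{-v}$, and fix $0<\delta\le\tau$. Let
$$L=v2^{v+1},\qquad G=2v^2,\qquad \eta=\frac{\delta}{v(L+2)} .$$
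By (P2), there is an integer $u>v$ with $u=O(\log\frac1\delta)$ such that $[(1-\eta)2^u,2^u]$ contains $2vL$ primes. Fix such primes. Put $\lambda=Lu$ and $P=C_1G\lambda$, where $C_1\ge4$ is a large absolute integer. Then
\begin{equation}\label{eq_P}
P=O(v^32^v\log\tfrac1\delta).
\end{equation}

Since $\log P\le\log C_1+O(u)$, (P1) gives at least $2vL+4v$ primes $\ell\in[P/2,P]$ when $C_1$ is large enough. The corresponding numbers $2^\ell-1$ are pairwise coprime, so each of the $2vL$ fixed primes divides at most one of them. We may therefore fix $4v$ such exponents $\ell$ for which $2^\ell-1$ is divisible by none of the fixed primes.

Divide these choices into $2v$ disjoint \emph{kits}, each with $L$ primes $p_1,\dots,p_L$ and two exponents $\ell,\ell'$. The \emph{modulus} and the \emph{cost} of a kit are
$$h_*=p_1\cdots p_L(2^\ell-1)(2^{\ell'}-1),\qquad k_*=\lambda+\ell+\ell' .$$
The moduli of the kits are odd and pairwise coprime. We have $2^{-\ell},2^{-\ell'}\le2^{-u}\le\eta$, so
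\begin{equation}\label{eq_kit}
(1-\delta/v)2^{k_*}\le h_*\le2^{k_*},\qquad k_*\le3P .
\end{equation}

A \emph{library} is a network with outputs $0$ and $1$ that may be entered at any node, including an output. The \emph{value} of a node is the probability of reaching output $1$ from it. The next lemma says that a library can express a long number exactly while using only a sparse set of binary positions. It is proved in the appendix.

\begin{Lemma}\label{lem_library}
For each kit there are a library of size at most $k_*$ and an integer $\nu$ coprime to $h_*$ with the following property. Let $E$ be the union of three disjoint residue classes, one modulo $v$ and two modulo $G$. Let $N$ and $X$ be integers with
$$X\equiv\nu \pmod{h_*},\qquad 2^P\mid X,\qquad 4^P\le \frac X{h_*}\le\tau2^N .$$
Then there are values $f_j$ of library nodes such that
$$\frac X{h_*}=\sum_{j\in E,\ 0\le j<N}2^jf_j .$$
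\end{Lemma}

\subsection{One chain for many outputs}

A \emph{module} consists of $M<v$ distinct kits and a marked index $o\in\{1,\dots,M\}$. Let $h_i$ be the modulus of its $i$th kit, and let $\nu_i$ be given by Lemma~\ref{lem_library}. Let $k$ be the total cost, and put $h=h_1\cdots h_M$ and $q=2^Ph$. By (\ref{eq_kit}),
\begin{equation}\label{eq_module}
(1-\delta)2^k\le h\le2^k,\qquad k\le3vP .
\end{equation}
Choose $\omega\in\Z^M$ with
$$\omega_i\equiv\frac h{h_i}\nu_i\pmod h,\qquad \omega\equiv h\e_o\pmod{2^P}.$$
The sum $\sigma(\omega)$ is odd and is a unit modulo each $h_i$. Hence it is coprime to $q$. We call $(h,k,q,\omega)$ the data of the module.

\begin{Lemma}\label{lem_chain}
Let $H=h2^N$. Suppose that $w\in\Z^M$ satisfies $w\equiv\omega\pmod q$, $\sigma(w)\le\tau H$, and $w_i\ge2\cdot4^Ph$ for all $i$. Then
$$s(w,H-\sigma(w))\le k+N .$$
\end{Lemma}

\begin{proof}
Connect $N$ splitters in series. Their side edges are taken with probabilities $2^{j-N}$, $0\le j<N$, and we call these edges \emph{slots} $j$. The remaining edge of the last splitter has probability $2^{-N}$. Connect it to output $o$.

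Add the $M$ libraries. Identify output $1$ of library $i$ with output $i$ of the network, and its output $0$ with output $M+1$. Give library $i$ the slots congruent to $i$ modulo $v$, and those congruent to $(2i-2)v$ or $(2i-1)v$ modulo $G$. All these classes are disjoint. Unassigned slots go to output $M+1$.

Let $X_i=(w-h\e_o)_i\,h_i/h$. This is an integer, congruent to $\nu_i$ modulo $h_i$ and divisible by $2^P$. Also $4^P\le X_i/h_i\le\tau2^N$. Apply Lemma~\ref{lem_library}, and connect each slot $j$ of library $i$ to a node of value $f_j$. These slots contribute probability $2^{-N}X_i/h_i$ to output $i$. Counting the last edge of the chain when $i=o$, output $i$ has probability $w_i/H$.
\end{proof}

\subsection{Extending a network}

We now feed output $M+1$ into a given network. The result is a nearby distribution with a much larger denominator.

\begin{Lemma}\label{lem_extend}
Take a module with $M$ kits and data $(h,k,q,\omega)$. Let $y\in\Z^M$ be positive, with $d=\sigma(y)$ coprime to $q$. Let $x\in\Z^M$ have $\sigma(x)=dh2^N$, where $2^N\ge2^{v+3}d^24^P$. Suppose that
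\begin{enumerate}
\item[(a)] $x\equiv\mu y\pmod d$ for some integer $\mu$,
\item[(b)] $x\equiv d\omega-\sigma(\omega)y\pmod q$,
\item[(c)] $x_i/\sigma(x)\ge(1-\tau/2)y_i/d$ for all $i$.
\end{enumerate}
Then $s(x)\le s(y)+k+N$.
\end{Lemma}

\begin{proof}
Put $H=h2^N$. Choose an integer $w_0$ congruent to $\mu$ modulo $d$ and to $-\sigma(\omega)$ modulo $q$, with
$$(1-\tau)H\le w_0<(1-\tau)H+dq .$$
Let $w=(x-w_0y)/d$. By (a), $w$ is integral. By (b), $w\equiv\omega\pmod q$. Its sum is $H-w_0\le\tau H$. By (c) and $1\le y_i\le d$,
$$w_i\ge\frac{\tau H}{2d}-dq\ge4d\,4^Ph-d\,2^Ph\ge2\cdot4^Ph .$$
So Lemma~\ref{lem_chain} realizes $(w,w_0)/H$. Connect its last output to the start of a network for $y/d$. Output $i$ then has probability $w_i/H+w_0y_i/(dH)=x_i/(dH)$.
\end{proof}

\subsection{The seed}

The last component approximates a given distribution and has prescribed residues. It is a cascade of two-output networks, as in the binary-tree method of \cite{ZCB}.

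\begin{Lemma}\label{lem_seed}
Let $\varphi\in\mathbb R^M$, $M\ge2$, be a probability vector with entries at least $3\delta$. Let $h$ be a positive odd integer and $U$ a positive integer. Let $r_2,\dots,r_M$ be distinct primes in $[(1-\delta)2^U,2^U]$, each at least $2^Ph/\delta$, with product $r$. Let $\zeta\in\Z^M$ satisfy $\zeta\equiv\e_1\pmod2$ and $\sigma(\zeta)\equiv r\pmod{2^P}$. Then there is a positive $z\in\Z^M$ with $\sigma(z)=r$, $\gcd(z_2,r)=1$, and
\begin{gather*}
z\equiv\zeta\pmod{2^P},\qquad z_2\equiv\zeta_2\pmod h,\\
\|z/r-\varphi\|_\infty\le M\delta,\qquad s(z)\le(M-1)U .
\end{gather*}
\end{Lemma}

\begin{proof}
Let $Z_i=\zeta_1+\dots+\zeta_i$, which is odd, and $\Phi_i=\varphi_1+\dots+\varphi_i$. For $2\le i\le M$, choose an integer $n_i$ with
$$n_iZ_i\equiv r_iZ_{i-1}\pmod{2^P},\qquad \Big|\frac{n_i}{r_i}-\frac{\Phi_{i-1}}{\Phi_i}\Big|\le\delta .$$
Require also that, modulo $h$, $n_2\equiv r_2-\zeta_2$ and $n_i\equiv1$ for $i\ge3$. This is possible because the congruences fix one class modulo $2^Ph\le\delta r_i$.

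Each ratio $\Phi_{i-1}/\Phi_i$ lies in $[3\delta,1-3\delta]$. So $n_i$ and $r_i-n_i$ are positive and at most $(1-2\delta)2^U$. In particular, they are coprime to $r$. Define $z$ by
$$z_1+\dots+z_i=r_2\cdots r_i\,n_{i+1}\cdots n_M\qquad(1\le i\le M).$$
By downward induction, this sum is congruent to $Z_i$ modulo $2^P$. Moreover $z_2=(r_2-n_2)n_3\cdots n_M$, which gives both claims about $z_2$.

To realize $z/r$, pass the token through stages $i=M,\dots,2$. Stage $i$ sends it to output $i$ with probability $1-n_i/r_i$. A token that passes all stages goes to output $1$. By (\ref{eq_two}), each stage needs at most $U$ splitters. Each $z_i/r$ is a product of fewer than $M$ factors in $[0,1]$, and each factor is within $\delta$ of the corresponding factor of $\varphi_i$. This gives the error bound.
\end{proof}

\section{Optimal-Sized Construction}\label{sec_main}

We can now state and prove the main result.

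\begin{Theorem}\label{thm_main}
There is an absolute constant $C\ge1$ with the following property. Let $m\ge2$, $n\ge1$ and $0<\epsilon\le\frac12$. Let $a\in\Z^m$ be a target such that
\begin{enumerate}
\item[(i)] $a_i\ge\epsilon2^n$ for all $i$,
\item[(ii)] $b\le(1-\epsilon)2^n$,
\item[(iii)] $c\cdot a\ne0$ for all $c\in\Z^m$ with $0<\|c\|_\infty\le\epsilon^{-Cm^62^m}$.
\end{enumerate}
Then $a/b$ is realized by a network with at most $n+\chi(a)$ splitters, whose expected latency is bounded in terms of $m$ and $\epsilon$ alone. In particular, if $n=\lceil\log b\rceil$, then
$$s(a)=\lceil\log b\rceil+\chi(a).$$
\end{Theorem}

The plan is to extend a seed $z$ to a vector $y$, and then to extend $y$ to the target, closing a feedback loop each time. The second extension requires the target to be a multiple of $y$ modulo $d=\sigma(y)$. The first extension can reach every $y$ in a box and a residue class whose modulus does not grow with $d$. Hypothesis (iii) will let us meet both requirements.

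\begin{proof}
\emph{1) Parameters.} Write $\chi=\chi(a)$, and put
$$v=m+3,\quad \tau=2^{-v},\quad \kappa=\frac{\tau\epsilon}{100},\quad \delta=\frac{\tau\kappa}{100v}.$$
Then $\log\frac1\delta=O(m\log\frac1\epsilon)$. Take the kits of Section~\ref{sec_blocks} for these $v$ and $\delta$. Define vectors with $m+1$ coordinates by
$$\pi=2^{-n}(a,2^n-b),\qquad \hat a=2^\chi(a,-b).$$
All entries of $\pi$ are at least $\epsilon$. The vector $\hat a$ has sum $0$ and at most three odd entries, so it has either none or two. Hence
$$\hat a\equiv\e_o+\e_{o'}\pmod2$$
for some $o,o'\le m+1$, possibly equal.

Form an \emph{outer} module from $m+1$ kits, with marked index $o$ and data $(h,k,q,\omega)$. Form an \emph{inner} module from $m+2$ other kits, with marked index $m+2$ and data $(h',k',q',\omega')$.

By (P2), choose an integer $U=O(vP)$ such that $2^U\ge2qq'/\delta$ and $[(1-\delta/v)2^U,2^U]$ contains $m+1$ primes. Let $r$ be the product of $m+1$ such primes, so that
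\begin{equation}\label{eq_r}
(1-\delta)2^{(m+1)U}\le r\le2^{(m+1)U}.
\end{equation}
The numbers $q,h',r$ are pairwise coprime. Put $Q=qh'r$ and $K=\lceil mQ/\delta\rceil$. By (\ref{eq_P}) and (\ref{eq_module}),
\begin{equation}\label{eq_K}
\log K=O(v^2P)=O(m^62^m\log\tfrac1\epsilon).
\end{equation}
No implied constant in this proof depends on $C$. We take $C$ large enough that $K\le K_0$, where $K_0=\lfloor\epsilon^{-Cm^62^m}\rfloor$.

\emph{2) The intermediate denominator.} Let $c\in\Z^m$ with $0<\|c\|_\infty\le K$. By (iii), $c\cdot a$ is nonzero, and it has at most $n+\log K$ prime factors. So the number of primes dividing any of these integers is less than
$$J=(2K+1)^m(n+\lceil\log K\rceil)+1 .$$
Let $N'$ be the least integer with
$$2^{N'}\ge\max\{2^{v+3}r^24^P,\ 2C_0(J/\delta)^3,\ 4Q\},$$
and put $W=rh'2^{N'}$. By (P2) there is a prime $d>Q$ such that
\begin{gather}
(1-\delta)(1-\kappa)W\le d\le(1-\kappa)W,\label{eq_d}\\
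d\nmid c\cdot a\quad\text{whenever } 0<\|c\|_\infty\le K.\label{eq_norel}
\end{gather}

The outer chain receives all the remaining splitters:
\begin{equation}\label{eq_N}
N=n+\chi-(m+1)U-k'-N'-k .
\end{equation}
We claim that $2^N\ge2^{v+3}d^24^P$. The quantities $(m+1)U$, $k'$, $N'$, $k$, $v$, $\log d$ and $P$ are all $O(m\log K+\log n)$. On the other hand, by (iii) the numbers $c\cdot a$ with $c\in\{0,\dots,K_0\}^m$ are distinct integers in $[0,K_0b]$. So $b\ge(K_0+1)^{m-1}$, and
$$n\ge C(m-1)m^62^m\log\tfrac1\epsilon .$$
By (\ref{eq_K}), the claim holds when $C$ is large enough.

\emph{3) Residues and the seed.} Choose $y^*\in\Z^{m+1}$, and then $\zeta\in\Z^{m+2}$, with
\begin{align}
\sigma(\omega)\,y^*&\equiv d\omega-\hat a \pmod q,\label{eq_ystar}\\
\sigma(\omega')\,\zeta&\equiv r\omega'-(y^*,-d)\pmod{q'}.\label{eq_zeta}
\end{align}
Summing coordinates gives $\sigma(y^*)\equiv d\pmod q$, and then $\sigma(\zeta)\equiv r\pmod{2^P}$. Modulo $2$ we have $\omega\equiv\e_o$ and $\omega'\equiv\e_{m+2}$. Therefore $y^*\equiv\e_{o'}$ and $\zeta\equiv\e_{o'}$ modulo $2$. This is where the parity of $\hat a$ is needed.

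Let $\varphi=((1-\kappa)\pi,\kappa)$, whose entries are at least $\kappa\ge3\delta$. Apply Lemma~\ref{lem_seed} with the odd modulus $h'$, and with coordinates $o'$ and $m+2$ in the roles of $1$ and $2$. We obtain a positive $z\in\Z^{m+2}$ with $\sigma(z)=r$ and
\begin{equation}\label{eq_z}
\|z/r-\varphi\|_\infty\le v\delta,\qquad s(z)\le(m+1)U .
\end{equation}
Also $z\equiv\zeta\pmod{2^P}$, $z_{m+2}\equiv\zeta_{m+2}\pmod{h'}$, and $z_{m+2}$ is a unit modulo $r$.

Choose $\mu$ with $\mu z_{m+2}\equiv-d\pmod r$. Consider the following conditions on $y\in\Z^{m+1}$:
\begin{align}
y&\equiv y^*\pmod q,\label{eq_c1}\\
(y,-d)&\equiv r\omega'-\sigma(\omega')z\pmod{h'},\label{eq_c2}\\
(y,-d)&\equiv\mu z\pmod r.\label{eq_c3}
\end{align}
The last coordinate of (\ref{eq_c2}) holds by (\ref{eq_zeta}), and that of (\ref{eq_c3}) by the choice of $\mu$. So the conditions define one residue class $y^\circ$ modulo $Q$. Summing coordinates in each condition shows that $\sigma(y^\circ)\equiv d\pmod Q$. By (\ref{eq_zeta}) and (\ref{eq_c1}), a vector in this class also satisfies (\ref{eq_c2}) modulo $2^P$, hence modulo $q'$.

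\emph{4) The intermediate distribution.} Let $\Lambda=\Z a+d\Z^m$. Its dual vectors are $c/d$ with $c\in\Z^m$ and $d\mid c\cdot a$. By (\ref{eq_norel}), the nonzero ones have length more than $K/d$. By (L), every point of $\mathbb R^m$ is within distance $Qmd/K\le\delta d$ of any given translate of $Q\Lambda$.

Since $\gcd(d,Q)=1$, some point of $d\Z^m$ is congruent to $(y_1^\circ,\dots,y_m^\circ)$ modulo $Q$. In the translate of $Q\Lambda$ through that point, choose $(y_1,\dots,y_m)$ within $\delta d$ of $d(\pi_1,\dots,\pi_m)$. Put $y_{m+1}=d-y_1-\dots-y_m$. Then $y\equiv y^\circ\pmod Q$, $\sigma(y)=d$, and
\begin{equation}\label{eq_y}
\|y/d-\pi\|_\infty\le m\delta .
\end{equation}
In particular, $0<y_i<d$ for all $i$. As $(y_1,\dots,y_m)\in\Lambda$, the vector $y$ is a nonzero multiple of $(a,-b)$ modulo the prime $d$. Hence
\begin{equation}\label{eq_multiple}
\hat a\equiv\mu'y\pmod d\quad\text{for some integer }\mu' .
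\end{equation}

\emph{5) The inner extension.} Apply Lemma~\ref{lem_extend} with the inner module, passing from $z$ to $x'=(y,W-d)$. Since $rq'$ divides $W$, conditions (a) and (b) are (\ref{eq_c3}) and (\ref{eq_c2}), the latter taken modulo $q'$. By (\ref{eq_d}) and (\ref{eq_y}), $x_i'/W\ge\varphi_i-v\delta$ for every $i$. By (\ref{eq_z}),
$$(1-\tau/2)\frac{z_i}r\le\varphi_i+v\delta-\frac{\tau\kappa}2\le\varphi_i-v\delta ,$$
so (c) holds. With (\ref{eq_feedback}), we get
\begin{equation}\label{eq_sy}
s(y)\le s(x')\le(m+1)U+k'+N' .
\end{equation}

\emph{6) The outer extension.} Let $T=dh2^N$ and
$$x=\hat a+T\e_{m+1}=(2^\chi a,\ T-2^\chi b).$$
Apply Lemma~\ref{lem_extend} with the outer module, passing from $y$ to $x$. Since $dq$ divides $T$, condition (a) is (\ref{eq_multiple}), and (b) follows from (\ref{eq_ystar}) and (\ref{eq_c1}). By (\ref{eq_N}),
$$\frac T{2^{n+\chi}}=\frac dW\cdot\frac r{2^{(m+1)U}}\cdot\frac{h'}{2^{k'}}\cdot\frac h{2^k}.$$
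By (\ref{eq_module}), (\ref{eq_r}) and (\ref{eq_d}), this ratio is at most $1$ and at least $(1-\kappa)(1-\delta)^4\ge1-2\kappa$. So $x_i/T\ge\pi_i$ for $i\le m$, and $x_{m+1}/T\ge\pi_{m+1}-3\kappa$. By (\ref{eq_y}),
$$(1-\tau/2)\frac{y_i}d\le\pi_i+m\delta-\frac{\tau\epsilon}2\le\pi_i-3\kappa ,$$
so (c) holds. Now (\ref{eq_feedback}), (\ref{eq_N}) and (\ref{eq_sy}) give
$$s(a)\le s(x)\le s(y)+k+N\le n+\chi .$$
If $n=\lceil\log b\rceil$, equality follows from Theorem~\ref{thm_lower}.

\emph{7) Expected latency.} The network just constructed consists of two chains, $2m+3$ libraries and the seed. The sizes of the libraries and the seed are bounded in terms of $m$ and $\epsilon$, and hence so is the expected time to leave any one of them. A pass along a chain takes fewer than two steps on average. A trial of the inner network is repeated with probability $1-d/W\le2\kappa$. A trial of the outer network is repeated with probability $x_{m+1}/T\le1-\epsilon$. The expected latency is therefore bounded in terms of $m$ and $\epsilon$.
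\end{proof}

The latency statement adds something even for $m=2$. In \cite{ZCB}, the optimal-sized construction has a latency bound linear in $n$, and a constant bound is obtained with three additional splitters. For $m=2$ and fixed $\epsilon$, hypothesis (iii) holds for all large $b$. So under (i) and (ii) those three splitters can be saved, although our latency constant depends on $\epsilon$.

\section{Almost All Rational Distributions}\label{sec_almost}

For $2\le m\le2^n$, consider all targets with $m$ coordinates and $b\le2^n$. Let $F(m,n)$ be the fraction of them for which (\ref{eq_formula}) fails.

\begin{Theorem}\label{thm_almost}
With the constant $C$ of Theorem~\ref{thm_main},
$$F(m,n)\le6m^2\,2^{-n/(2Cm^72^m)} .$$
Hence $F(m,n)\to0$ as $n\to\infty$, uniformly for $2\le m\le\log n-8\log\log n$. Conversely, if $n$ is large enough and $m\ge\log n+5$, then $F(m,n)\ge1-2^{-n}$.
\end{Theorem}

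\begin{proof}
Put $B=2^n$. Taking partial sums identifies the positive vectors $a\in\Z^m$ having $\sigma(a)\le B$ with the $m$-subsets of $\{1,\dots,B\}$. A prime $p$ divides all coordinates of $\binom{\lfloor B/p\rfloor}m\le p^{-m}\binom Bm$ of these vectors. Since $\sum_pp^{-2}<\frac12$, at least half of the vectors are targets.

a) Let $\epsilon=2^{-n/(2Cm^72^m)}$. We may assume $\epsilon\le\frac12$, as otherwise the bound is trivial. Choose a positive vector $a$ with sum at most $B$ uniformly at random. A given integer belongs to the corresponding subset with probability at most $m/B$. So each of $a_1$ and $b$ takes any given value with probability at most $m/B$, and by symmetry so does every $a_i$. We test the hypotheses of Theorem~\ref{thm_main}, with $\lceil\log b\rceil$ in place of $n$.

Hypothesis (i) fails only if some $a_i<\epsilon B$. This has probability at most $m^2\epsilon$.

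Hypothesis (ii) excludes at most $\sum_{j=1}^n(\epsilon2^j+1)\le2\epsilon B+n$ values of $b$. It fails with probability at most $2m\epsilon+mn/B$.

The bound on the coefficients in (iii) equals $2^{n/(2m)}$, so at most $3^m2^{n/2}$ vectors $c$ are involved. For each of them, $c\cdot a=0$ determines one coordinate of $a$ from the others. So it has at most $\binom{B-1}{m-1}=\frac mB\binom Bm$ solutions. Thus (iii) fails with probability at most $m3^m2^{-n/2}$.

From $\epsilon\le\frac12$ we have $n\ge2m^72^m$. So both $n/B$ and $3^m2^{-n/2}$ are at most $2^{-n/4}\le\epsilon$. The three probabilities sum to at most $(m^2+4m)\epsilon\le3m^2\epsilon$. Restricting to targets at most doubles this, which proves the bound. If $m\le\log n-8\log\log n$, then $n/(m^72^m)\ge\log n$, and the bound is at most $6(\log n)^2n^{-1/(2C)}$.

b) We use a counting argument of Shannon's type \cite{Shannon}. A target satisfying (\ref{eq_formula}) has a network with $S\le n+1$ splitters, all reachable from the start. Number the splitters in breadth-first order, and list their $2S$ edges in that order. Exactly $S-1$ edges discover a new splitter. There are at most $4^S$ ways to choose their positions in the list, and their heads are then determined. Each of the other $S+1$ edges has at most $S+m$ possible heads.

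Every output receives one of these $S+1$ edges, so no such target exists if $m>n+2$. If $m\le n+2$, the number of such targets is at most
$$\sum_{S=1}^{n+1}4^S(S+m)^{S+1}\le(8n+12)^{n+2},$$
which is $2^{n\log n+3n+O(\log n)}$. Put $m_0=\lceil\log n\rceil+5$. For $m_0\le m\le n+2$ and large $n$, the total number of targets is at least
$$\frac12\binom B{m_0}\ge2^{n\log n+5n-O(\log^2n)} .$$
The ratio of the two counts is at most $2^{-n}$ for large $n$.
\end{proof}

\section{Concluding Remarks}\label{sec_conclusion}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Distributions & Zhou, Chen and Bruck \cite{ZCB} & This paper\\
\hline
All, $m=2$ & $s(a)=n$ & used as a tool\\
\hline
All, any $m$ & $s(a)\ge n$ (by their determinant argument) & $s(a)\ge n+\chi(a)$\\
\hline
Almost all, any fixed $m\ge3$ & $n\le s(a)\le(m-1)n$ & $s(a)=n+\chi(a)$\\
\hline
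\end{tabular}
\caption{Bounds on the optimal size, where $n=\lceil\log_2b\rceil$.}\label{table1}
\end{table*}

For almost all distributions on a fixed number of outputs, the optimal size is determined by the denominator and by whether at least three numerators are odd. Table~\ref{table1} compares this with the earlier bounds. The constants in our construction are large, and it is not intended for small denominators.

Two questions remain open. We have not determined the optimal size of the exceptional distributions, such as those in Theorem~\ref{thm_exceptions}. Also, Theorem~\ref{thm_almost} locates the threshold in $m$ only to within $O(\log\log n)$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem_library}]
\emph{1) The library.} Put $D=p_1\cdots p_L<2^\lambda$ and
$$\gamma=(1-\tau)2^u=2^{u-v}(2^v-1).$$
Since $\eta\le\tau/2$, we have
$$1-\tau\le\gamma/p_l\le1-\tau/2\qquad(1\le l\le L).$$
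In particular $\gamma<p_l$, so $\gcd(\gamma,D)=1$.

Let $t_0=1$ and $t_l=t_{l-1}\gamma/p_l$. By (\ref{eq_two}), a node of value $t_l$ can be obtained from a node of value $t_{l-1}$ and output $0$ with at most $u$ new splitters. All $t_l$ lie in $\frac1D\Z$. The last one, $g=t_L=\gamma^L/D$, is at most $\exp(-L\tau/2)\le\tau$. So the values $0,t_L,\dots,t_0$ cut $[0,1]$ into intervals of length at most $\tau$.

Add a cycle of $\ell$ splitters, numbered $0,\dots,\ell-1$, each with one edge to the next. The other edge of splitter $\ell-1$ goes to the node of value $g$. The other edges of the remaining splitters go to output $0$. Splitter $i$ then has value $2^ig/(2^\ell-1)$. Add a second cycle in the same way, with $\ell'$ in place of $\ell$ and $1$ in place of $g$. The total size is at most $k_*$.

\emph{2) The residue $\nu$.} Let
$$\xi=(2^\lambda-1)\Big(\frac g{2^\ell-1}+\frac1{2^{\ell'}-1}\Big),$$
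so that $0<\xi<1$. Then
$$h_*\xi=(2^\lambda-1)\big(\gamma^L(2^{\ell'}-1)+D(2^\ell-1)\big)$$
is an integer. It is coprime to $h_*/D=(2^\ell-1)(2^{\ell'}-1)$. Indeed, $D$ is coprime to $h_*/D$ by the choice of the kit. For the other factors, use $\gcd(2^i-1,2^j-1)=2^{\gcd(i,j)}-1$ and the fact that $\ell,\ell'$ are distinct primes larger than $\lambda$ and $v$. Choose $\nu$ with
$$\nu\equiv2^Ph_*\xi\pmod{h_*/D},\qquad\nu\equiv1\pmod D .$$
Then $\nu$ is coprime to $h_*$.

Now let $X$, $N$ and $E=E_0\cup E_1\cup E_2$ be as in the lemma, where $E_0$ is the class modulo $v$. The hypotheses imply $N\ge2P+v$. Put
$$Y=\frac X{2^Ph_*}-\xi-D .$$
Since $X/2^P\equiv h_*\xi\pmod{h_*/D}$, we have $Y\in\frac1D\Z$. Also $Y\ge2^P-1-D\ge0$ and $2^PY\le2^{N-v}$. Below, every $f_j$ that is not specified is $0$.

\emph{3) Approximation on $E_0$.} Start with the remainder $2^PY$, and visit the positions $j\in E_0\cap[P,N)$ in decreasing order. At position $j$, let $f_j$ be the largest of $0,t_L,\dots,t_0$ for which $2^jf_j$ does not exceed the remainder, and subtract $2^jf_j$.

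If the remainder was at most $2^j$ before this step, it is at most $2^{j-v}$ afterwards. The first position is at least $N-v$, so this applies at every step. The last position is less than $P+v$. Hence the final remainder is $2^P\rho$, with $0\le\rho<1$ and $\rho\in\frac1D\Z$.

The fraction $g$ has exact denominator $D$. So there are integers $\alpha,\beta$ with
$$\rho+D=\alpha g+\beta,\qquad 0\le\alpha<D .$$
It follows that $0\le\beta\le D$. Thus both $\alpha$ and $\beta$ lie in $[0,2^\lambda)$.

\emph{4) Exact correction on $E_1$ and $E_2$.} We have the identity
\begin{multline}\label{eq_switch}
2^Pg\Big(\alpha+\frac{2^\lambda-1}{2^\ell-1}\Big)\\
=\frac g{2^\ell-1}\Big(2^{P+\ell}\alpha+2^P(2^\lambda-1-\alpha)\Big).
\end{multline}
The integer in the last parentheses has all its binary digits $1$ in the two ranges $[P,P+\lambda)$ and $[P+\ell,P+\ell+\lambda)$. The term of (\ref{eq_switch}) coming from a digit in place $i$ can be supplied at any position $j$ with $i-\ell<j\le i$. For this we take $f_j=2^{i-j}g/(2^\ell-1)$, a value on the first cycle.

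So any position in $[P+\lambda-\ell,P]$ can supply any digit of the first range. Any position in $[P+\lambda,P+\ell]$ can supply any digit of the second. These two intervals are disjoint and lie in $[0,N)$. Each contains $\ell-\lambda+1\ge G\lambda$ consecutive integers, hence at least $\lambda$ elements of $E_1$. We can therefore give each digit its own position in $E_1$, and these positions contribute exactly (\ref{eq_switch}).

In the same way, the second cycle and the positions in $E_2$ contribute
$$2^P\Big(\beta+\frac{2^\lambda-1}{2^{\ell'}-1}\Big).$$
The three classes together contribute
$$2^P(Y-\rho)+2^P(\alpha g+\beta+\xi)=2^P(Y+D+\xi),$$
which equals $X/h_*$.
\end{proof}

\end{document}
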